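\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\bar{\mathbb{R}}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{A Short Derivation of the Limiting Distributions of Thresholding
Estimators in High-Dimensional Gaussian Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of P\"{o}tscher and Schneider's classification of the
moving-parameter limits of hard-, soft-, and adaptive soft-thresholding
estimators in Gaussian linear regression. One argument covers the three
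estimators, conservative and consistent tuning, and known and estimated
error-variance with any number of degrees of freedom. On a suitable
probability space the scaled estimation error converges almost surely, except
in one boundary case, which is settled by the ordinary central limit theorem.
We also reprove the sharp uniform convergence rate and the uniform closeness
of the known- and unknown-variance distributions. The latter is obtained with
an explicit bound, and in total variation for all three estimators.
\end{abstract}

\section{Introduction}

This paper is concerned with the distribution of hard-, soft-, and adaptive
soft-thresholding estimators in a Gaussian linear regression with $n$
observations and $k=k(n)$ regressors. For orthogonal regressors the last two
estimators are the Lasso of Tibshirani (1996) and the adaptive Lasso of Zou
(2006). Knight and Fu (2000) found the limits of the conservatively tuned
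Lasso, also under local alternatives. Limits along arbitrary parameter
sequences were obtained for orthogonal design and known variance by
P\"{o}tscher and Leeb (2009) and P\"{o}tscher and Schneider (2009). General
design, growing $k$, and estimated variance were treated by P\"{o}tscher and
Schneider (2011), henceforth PS. The main result of PS is the complete list of
limiting distributions in their Theorems 33--38, together with the limits of
the variable selection probabilities in their Theorem 11. It shows, in
particular, that estimating the variance can change the limit even when
$n-k\rightarrow \infty $. Schneider (2016) derives the corresponding
distributions under random scaling and applies them to confidence sets.

The proof in PS goes case by case. For constant $n-k$ it mostly passes to the
limit in explicit finite-sample densities or distribution functions. For
conservative tuning and $n-k\rightarrow \infty $ it combines a uniform
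comparison theorem with known-variance limits, whose proofs come from the two
papers of 2009. The effect of slowly diverging $n-k$ is obtained from
$L_{1}$-convergence of standardized chi densities, which in turn rests on a
result about unimodal distributions.

None of these steps is needed. In units of the standard deviation of the
least-squares estimator, the error of each of the three estimators is
\begin{equation*}
Z-T_{n}\psi (V_{n}).
\end{equation*}
Here $Z$ is standard normal, $T_{n}$ is the threshold, $V_{n}$ is the ratio of
the least-squares estimator to the threshold, and $\psi $ is a bounded
function that does not depend on $n$. This function is continuous on the
\emph{extended} real line, apart from jumps at $\pm 1$ for hard-thresholding.
If all variance estimators are built from one sequence of normal variables,
then $V_{n}$ converges almost surely in every regime, and the limiting
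distribution is found by substitution. The only exception occurs when $V_{n}$
converges to a jump of $\psi $. Then a single probability remains to be
computed, and the central limit theorem gives one formula for it, whatever the
speed of divergence of $n-k$.

The ingredients are known. Writing a thresholding rule as the identity minus a
$\psi $-function is familiar from the link between penalization and robust
regression; see Gannaz (2007) and She and Owen (2011, Proposition 4.1). Our
formula for the exceptional probability is a version of the classical normal
approximation to the non-central $t$-distribution (Jennett and Welch (1939),
Johnson and Welch (1940)); we prove what we use of it. The closest antecedents
of our argument are the proofs of Theorems 36, 37(b), and 38(b) in PS. These
also work directly with the estimator, which they split according to whether
it vanishes before appealing to their Theorem 11. Limits are described as
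random variables, rather than by their distribution functions, in Knight and
Fu (2000) and, for the adaptive Lasso, in Amann and Schneider (2023) and
Reichold and Schneider (2025).

The contributions of the paper are the following:

\begin{itemize}
\item The classification in PS is proved in full (Theorems \ref{select} and
\ref{main}, with the explicit forms in Corollaries \ref{conservative} and
\ref{consistent}). The convergence proof uses no densities and no comparison
with the known-variance case, which it contains as a special case.

\item The other two theorems of PS, on the uniform convergence rate (their
Theorem 16) and on uniform closeness (their Theorem 30), follow from short
finite-sample inequalities. Neither is used for the classification.

\item Uniform closeness is shown to hold in total variation also for adaptive
soft-thresholding. For this estimator PS prove it in the supremum norm and
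suggest the stronger statement in a footnote.
\end{itemize}

Section \ref{model} contains the model and the basic representation. Selection
probabilities, convergence rates, and finite-sample distributions are the
subjects of Sections \ref{variable}, \ref{rates}, and \ref{FS}. The main
theorem is stated in Section \ref{LS}. The proofs, which use only textbook
probability, are collected in Section \ref{proofs}.

\section{The Model and the Estimators\label{model}}

Let $Y=X\theta +u$, where the $n\times k$ matrix $X$ is nonrandom and has full
column rank, $u\sim N(0,\sigma ^{2}I_{n})$, and $0<\sigma <\infty $. Both $k$
and $X$ may vary with $n$. We fix a coordinate $i$ with $i\leq k(n)$ for all
large $n$, and mostly omit it from the notation. Put
\begin{equation*}
\hat{\theta}_{LS}=(X^{\prime }X)^{-1}X^{\prime }Y,\qquad \hat{\sigma}^{2}=
\frac{\Vert Y-X\hat{\theta}_{LS}\Vert ^{2}}{n-k},\qquad \xi _{n}=\left(
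(X^{\prime }X/n)^{-1}\right) _{ii}^{1/2},
\end{equation*}
where $n>k$ is understood whenever $\hat{\sigma}$ is used. For $t\geq 0$ the
hard (H), soft (S), and adaptive soft (AS) thresholding rules are given by
$g_{t}(y)=0$ for $|y|\leq t$ and, for $|y|>t$, by
\begin{equation*}
g_{t}(y)=y\quad \text{(H)},\qquad g_{t}(y)=y-t\sign(y)\quad \text{(S)},\qquad
g_{t}(y)=y-t^{2}/y\quad \text{(AS)}.
\end{equation*}
With a tuning parameter $\eta _{n}>0$, the estimators for unknown and for
known variance are
\begin{equation*}
\tilde{\theta}_{i}=g_{\hat{\sigma}\xi _{n}\eta _{n}}(\hat{\theta}_{LS,i})
\qquad \text{and}\qquad \hat{\theta}_{i}=g_{\sigma \xi _{n}\eta _{n}}(\hat{
\theta}_{LS,i}).
\end{equation*}
We write $\check{\theta}_{i}$ for any one of these six estimators, and set
$m_{n}=n-k$ for $\tilde{\theta}_{i}$ and $m_{n}=\infty $ for
$\hat{\theta}_{i}$.

On $\Rbar=[-\infty ,\infty ]$ define $\psi (x)=x$ for $|x|\leq 1$ and, for
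$1<|x|\leq \infty $,
\begin{equation*}
\psi (x)=0\quad \text{(H)},\qquad \psi (x)=\sign(x)\quad \text{(S)},\qquad
\psi (x)=1/x\quad \text{(AS)},
\end{equation*}
with $1/(\pm \infty )=0$. Then $g_{t}(y)=y-t\psi (y/t)$ for $t>0$. We have
$|\psi |\leq 1$, and $\psi $ is continuous on $\Rbar$ except at $\pm 1$ in
case (H).

Let $Z,Z_{1},Z_{2},\ldots $ be independent standard normal variables and put
\begin{equation*}
S_{m}=\left( (Z_{1}^{2}+\dots +Z_{m}^{2})/m\right) ^{1/2}\quad (m\in \mathbb{N
}),\qquad S_{\infty }=1.
\end{equation*}
Furthermore, let
\begin{equation*}
e_{n}=n^{1/2}\eta _{n},\qquad \nu _{n}=\frac{n^{1/2}\theta _{i}}{\sigma \xi
_{n}},\qquad \zeta _{n}=\frac{\nu _{n}}{e_{n}},\qquad T_{n}=e_{n}S_{m_{n}},
\qquad V_{n}=\frac{Z+\nu _{n}}{T_{n}}.
\end{equation*}
By standard least-squares theory, $(n^{1/2}\hat{\theta}_{LS,i}/(\sigma \xi
_{n}),\hat{\sigma}/\sigma )$ is distributed as $(Z+\nu _{n},S_{n-k})$. Since
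$g_{ct}(cy)=cg_{t}(y)$ for $c>0$, the variable $n^{1/2}\check{\theta}
_{i}/(\sigma \xi _{n})$ is distributed as $g_{T_{n}}(Z+\nu _{n})$. All our
results on $\check{\theta}_{i}$ involve only its distribution for each $n$, so
we may and do take these two variables to be equal. This gives the basic
representation
\begin{equation}
W_{n}:=\frac{n^{1/2}(\check{\theta}_{i}-\theta _{i})}{\sigma \xi _{n}}
=Z-T_{n}\psi (V_{n}),\qquad \{\check{\theta}_{i}=0\}=\{|V_{n}|\leq 1\}.
\label{rep}
\end{equation}

In the moving-parameter framework $\theta $ and $\sigma $ may depend on $n$.
We consider two regimes, in both of which $m_{n}\rightarrow m\in \mathbb{N}
\cup \{\infty \}$ is assumed:

\begin{itemize}
\item[(A)] \emph{Conservative tuning:} $e_{n}\rightarrow e\in \lbrack 0,\infty
)$ and $\nu _{n}\rightarrow \nu \in \Rbar$.

\item[(B)] \emph{Consistent tuning:} $e_{n}\rightarrow \infty $ and $\zeta
_{n}\rightarrow \zeta \in \Rbar$.
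\end{itemize}

\noindent Thus $m<\infty $ means that $n-k=m$ for all large $n$, while
$m=\infty $ covers $n-k\rightarrow \infty $ as well as known variance. By the
\emph{boundary case} we mean (B) with $m=\infty $ and $|\zeta |=1$.

\begin{lemma}
\label{ratio}Let $V=(Z+\nu )/(eS_{m})$ under (A), read as $\sign(Z+\nu )\infty
$ if $e=0$, and let $V=\zeta /S_{m}$ under (B). Then, almost surely,
$S_{m_{n}}\rightarrow S_{m}$ and $V_{n}\rightarrow V$ in $\Rbar$. Outside the
boundary case, $P(|V|=1)=0$.
\end{lemma}

We write $\Phi $ and $\phi $ for the standard normal distribution function
(cdf) and density, with $\Phi $ extended continuously to $\Rbar$, and $\delta
_{z}$ for pointmass at $z$. For finite $m$, the density of $S_{m}$ on $\R$ is
denoted by $\rho _{m}$. The total variation distance between probability
measures is $\Vert Q_{1}-Q_{2}\Vert _{TV}=\sup_{B}|Q_{1}(B)-Q_{2}(B)|$, and
$\mathcal{L}(\cdot )$ is the distribution of a random variable. The dependence
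of probabilities on $(n,\theta ,\sigma )$ is not displayed.

\section{Variable Selection Probabilities\label{variable}}

By (\ref{rep}), the probability of deleting the $i$-th variable is the same
for the three rules. The next result contains Proposition 8 and Theorem 11 of
PS.

\begin{theorem}
\label{select}(a) Under (A), $P(\check{\theta}_{i}=0)\rightarrow E\left[ \Phi
(-\nu +eS_{m})-\Phi (-\nu -eS_{m})\right] $.

(b) Under (B), outside the boundary case, $P(\check{\theta}_{i}=0)\rightarrow
P(S_{m}\geq |\zeta |)$. This limit equals $P(\chi _{m}^{2}>m\zeta ^{2})$ if
$m<\infty $, and $\one(|\zeta |<1)$ if $m=\infty $.

(c) In the boundary case put $r_{n}=e_{n}-\zeta \nu _{n}$ and
$d_{n}=e_{n}/(2m_{n})^{1/2}$, so that $d_{n}=0$ for known variance. Then
\begin{equation}
P(\check{\theta}_{i}=0)=\Phi (w_{n})+o(1),\qquad \text{where }w_{n}=\frac{r_{n}
}{(1+d_{n}^{2})^{1/2}}.  \label{boundary}
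\end{equation}
In particular, with $r,r^{\prime }\in \Rbar$, the limit of $\Phi (w_{n})$ is

\qquad 1. $\Phi (r)$ if $d_{n}\rightarrow 0$ and $r_{n}\rightarrow r$;

\qquad 2. $\Phi (r/(1+d^{2})^{1/2})=\int_{\R}\Phi (r+d\cdot t)\phi (t)\,dt$ if
$d_{n}\rightarrow d\in (0,\infty )$ and $r_{n}\rightarrow r$;

\qquad 3. $\Phi (r^{\prime })$ if $d_{n}\rightarrow \infty $ and
$r_{n}/d_{n}\rightarrow r^{\prime }$.
\end{theorem}

Formula (\ref{boundary}) explains why the speed of divergence of $n-k$ matters.
In the units used here the least-squares estimator has variance $1$, while the
threshold is independent of it and approximately normal with variance
$d_{n}^{2}$. Deletion depends on the difference of the two, so the variances
add.

\section{Consistency and the Uniform Convergence Rate\label{rates}}

Let $a_{n}=\min \left( n^{1/2}/\xi _{n},(\xi _{n}\eta _{n})^{-1}\right) $.
Parts (a)--(c) below, which apply to all six estimators, are Theorem 16 of PS.

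\begin{theorem}
\label{rate}There is an absolute constant $\kappa >0$ such that, for all $n$,
$\theta $, and $\sigma $,
\begin{align}
P\left( a_{n}|\check{\theta}_{i}-\theta _{i}|>\sigma M\right) & \leq 2/M&&
\text{for every }M>0,  \label{upper} \\
P\left( |\check{\theta}_{i}-\theta _{i}|\geq \theta _{i}\right) & \geq \kappa
&&\text{if }0<\theta _{i}\leq \sigma /a_{n}.  \label{lower}
\end{align}
Consequently:

(a) Consistency of $\check{\theta}_{i}$ is equivalent to $a_{n}\rightarrow
\infty $, that is, to $\xi _{n}\eta _{n}\rightarrow 0$ together with $\xi
_{n}/n^{1/2}\rightarrow 0$.

(b) If $a_{n}\rightarrow \infty $, then $\sup_{\theta ,\sigma }P(|\check{\theta
}_{i}-\theta _{i}|>\sigma \varepsilon )\rightarrow 0$ for every $\varepsilon
>0$. Moreover, $a_{n}(\check{\theta}_{i}-\theta _{i})/\sigma $ is bounded in
probability, uniformly in $n$, $\theta $, and $\sigma $.

(c) Let $b_{n}\geq 0$, and suppose that for each $\varepsilon >0$ some $M>0$
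satisfies
\begin{equation*}
\limsup_{n\rightarrow \infty }\sup_{\theta ,\sigma }P\left( b_{n}|\check{\theta
}_{i}-\theta _{i}|>\sigma M\right) <\varepsilon .
\end{equation*}
Then $b_{n}=O(a_{n})$.
\end{theorem}

\section{Finite-Sample Distributions\label{FS}}

The formulae in this section (cf.~Propositions 19--21 and 23--25 of PS) play
no role in the proof of convergence. We use them to write the limits in the
form given in PS, and for the total variation bound. For $\nu \in \R$ and
$t\geq 0$ let $G_{\nu ,t}=\mathcal{L}(g_{t}(Z+\nu )-\nu )$. Independence of
$Z$ and $T_{n}$ gives the mixture representation
\begin{equation}
\mathcal{L}(W_{n})=E\,G_{\nu _{n},T_{n}}.  \label{mixture}
\end{equation}
For $v\geq 0$ define $q_{t}(v)$ by the following table, which also shows its
derivative for almost all $v>0$:
\begin{equation*}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
& \text{(H)} & \text{(S)} & \text{(AS)} \\ \hline
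q_{t}(v) & \max (v,t) & v+t & v/2+(v^{2}/4+t^{2})^{1/2} \\
q_{t}^{\prime }(v) & \one(v>t) & 1 & \left( 1+v(v^{2}+4t^{2})^{-1/2}\right) /2
\end{array}
\end{equation*}

\begin{proposition}
\label{finite}Write $v=x+\nu $. The cdf of $G_{\nu ,t}$ at $x$ equals
\begin{equation}
\Phi (q_{t}(|v|)-\nu )\one(v\geq 0)+\Phi (-q_{t}(|v|)-\nu )\one(v<0),
\label{cdf}
\end{equation}
and
\begin{equation}
dG_{\nu ,t}(x)=\left\{ \Phi (t-\nu )-\Phi (-t-\nu )\right\} d\delta _{-\nu
}(x)+\phi \left( \sign(v)q_{t}(|v|)-\nu \right) q_{t}^{\prime }(|v|)\,dx.
\label{density}
\end{equation}
\end{proposition}

\section{Large-Sample Distributions\label{LS}}

\subsection{Uniform Closeness under Known and Unknown Variance}

The following bound implies Theorem 30 of PS, which asserts that the distance
tends to zero if $n^{1/2}\eta _{n}(n-k)^{-1/2}\rightarrow 0$ (in case (AS),
only for the supremum distance between the cdfs).

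\begin{theorem}
\label{close}For each of the three rules, all $n>k$, and every scaling factor
$\alpha _{n}>0$,
\begin{equation*}
\sup_{\theta ,\sigma }\left\Vert \mathcal{L}\left( \alpha _{n}(\tilde{\theta}
_{i}-\theta _{i})/\sigma \right) -\mathcal{L}\left( \alpha _{n}(\hat{\theta}
_{i}-\theta _{i})/\sigma \right) \right\Vert _{TV}\leq \frac{4}{\pi ^{1/2}}\,
\frac{n^{1/2}\eta _{n}}{(n-k)^{1/2}}.
\end{equation*}
\end{theorem}

\subsection{The Limiting Distributions}

We now come to the main theorem. The two scalings in it are of the order of
the uniform rate $a_{n}$.

\begin{theorem}
\label{main}(a) Under (A), $n^{1/2}(\check{\theta}_{i}-\theta _{i})/(\sigma
\xi _{n})$ converges in distribution to
\begin{equation*}
Z-eS_{m}\,\psi \left( \frac{Z+\nu }{eS_{m}}\right) ,
\end{equation*}
which is to be read as $Z$ if $e=0$.

(b) Under (B), except for hard-thresholding in the boundary case, $(\check{
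\theta}_{i}-\theta _{i})/(\sigma \xi _{n}\eta _{n})$ converges in distribution
to
\begin{equation*}
-S_{m}\,\psi (\zeta /S_{m}).
\end{equation*}

(c) For hard-thresholding in the boundary case, suppose that $\Phi
(w_{n})\rightarrow p$, with $w_{n}$ as in (\ref{boundary}). Then the
distribution of $(\check{\theta}_{i}-\theta _{i})/(\sigma \xi _{n}\eta _{n})$
converges weakly to $p\delta _{-\zeta }+(1-p)\delta _{0}$. This applies, in
particular, in cases 1--3 of Theorem \ref{select}(c), with the values of $p$
listed there.
\end{theorem}

Part (c) gives Theorem 36(b), cases 3--5, and Proposition 27(b), case 3, of
PS. The remaining statements of their Theorems 33--38 and Propositions 27--29
are obtained by writing out the distributions in (a) and (b), as follows.

\subsubsection{Conservative Tuning}

\begin{corollary}
\label{conservative}For $|\nu |<\infty $, the limiting distribution in Theorem
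\ref{main}(a) is $\int_{0}^{\infty }G_{\nu ,se}\,\rho _{m}(s)\,ds$ if
$m<\infty $ and $G_{\nu ,e}$ if $m=\infty $, with $G_{\nu ,t}$ given by
(\ref{cdf}) and (\ref{density}). For $|\nu |=\infty $, it is standard normal in
cases (H) and (AS), and has cdf $E\,\Phi (x+\sign(\nu )eS_{m})$ in case (S).
For $e=0$ it is always standard normal.
\end{corollary}

\subsubsection{Consistent Tuning}

\begin{corollary}
\label{consistent}(a) Let $m<\infty $ and $p=P(\chi _{m}^{2}>m\zeta ^{2})$, and
omit the term $p\delta _{-\zeta }$ below if $|\zeta |=\infty $. The limiting
distribution in Theorem \ref{main}(b) is
\begin{align*}
& p\delta _{-\zeta }+(1-p)\delta _{0}&&\text{in case (H),} \\
& p\delta _{-\zeta }+\left\{ \rho _{m}(x)\one(x+\zeta <0)+\rho _{m}(-x)\one
(x+\zeta >0)\right\} dx&&\text{in case (S).}
\end{align*}
In case (AS) it is $\delta _{0}$ if $|\zeta |=\infty $. Otherwise it consists
of $p\delta _{-\zeta }$ and an absolutely continuous part, and has cdf
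\begin{align*}
& P(\chi _{m}^{2}>m|x\zeta |)\one(-\zeta \leq x<0)+\one(x\geq 0)&&\text{if }
0\leq \zeta <\infty , \\
& P(\chi _{m}^{2}\leq m|x\zeta |)\one(0\leq x<-\zeta )+\one(x\geq -\zeta )&&
\text{if }-\infty <\zeta <0.
\end{align*}

(b) Let $m=\infty $. The limiting distribution in Theorem \ref{main}(b) is
$\delta _{-\psi (\zeta )}$. This is $\delta _{-\zeta }$ for $|\zeta |\leq 1$
(where $|\zeta |=1$ is excluded in case (H)). For $|\zeta |>1$ it is $\delta
_{0}$, $\delta _{-\sign(\zeta )}$, and $\delta _{-1/\zeta }$ in cases (H), (S),
and (AS), respectively.
\end{corollary}

\subsection{Remarks}

\begin{remark}
\normalfont(i) PS assume $\xi _{n}\eta _{n}\rightarrow 0$ in their
moving-parameter limit theorems, and $\sup_{n}\xi _{n}^{2}/n<\infty $ in all
asymptotic statements. Neither assumption is needed above.

(ii) The proofs apply unchanged along subsequences. By compactness, every
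subsequence has a further one along which $m_{n}$, $e_{n}$, $\nu _{n}$, $\zeta
_{n}$ and, in the boundary case, $w_{n}$ converge in $\Rbar$. Hence Theorem
\ref{main} describes all accumulation points.
\end{remark}

\begin{remark}
\normalfont\emph{(Other rules)} The proofs of Theorems \ref{select},
\ref{rate}, and \ref{main}(a),(b) apply verbatim to $g_{t}(y)=y-t\psi (y/t)$
for any continuous $\psi :\Rbar\rightarrow \lbrack -1,1]$ with $\psi (x)=x$ on
$[-1,1]$. This includes SCAD-thresholding (Fan and Li (2001)) with $a>2$ and
MCP-thresholding (Zhang (2010)) with $\gamma >1$. For these rules $\psi $ is
odd and is given for $x\geq 0$ by
\begin{equation*}
\min \left( x,\,1,\,\frac{(a-x)_{+}}{a-2}\right) \qquad \text{and}\qquad \min
\left( x,\,\frac{(\gamma -x)_{+}}{\gamma -1}\right) ,
\end{equation*}
respectively. Both are mentioned, but not analyzed, in Remark 3 of PS. The
known-variance results for SCAD are due to P\"{o}tscher and Leeb (2009).
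\end{remark}

\section{Proofs\label{proofs}}

The proof of Theorem \ref{main} depends only on (\ref{rep}) and on Section
\ref{firstproofs}.

\subsection{Proofs for Sections \protect\ref{model} and \protect\ref{variable}
\label{firstproofs}}

\textbf{Proof of Lemma \ref{ratio}: }We have $S_{m_{n}}\rightarrow S_{m}\in
(0,\infty )$ almost surely: this is trivial for $m<\infty $ and follows from
the strong law of large numbers for $m=\infty $. Under (A), the numerator of
$V_{n}$ tends to $Z+\nu $, which is almost surely nonzero, and the positive
denominator tends to $eS_{m}<\infty $. Under (B), write $V_{n}=(Z/e_{n}+\zeta
_{n})/S_{m_{n}}$. In either case $V_{n}\rightarrow V$ almost surely. Under (A),
$|V|=1$ requires $|Z+\nu |=eS_{m}$, which has conditional probability zero
given $S_{m}$. Under (B) it requires $S_{m}=|\zeta |$, which has probability
zero unless $m=\infty $ and $|\zeta |=1$. $\blacksquare $

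\bigskip

\textbf{Proof of Theorem \ref{select}: }Outside the boundary case, Lemma
\ref{ratio} gives $\one(|V_{n}|\leq 1)\rightarrow \one(|V|\leq 1)$ almost
surely. Taking expectations proves (a) and (b).

In the boundary case $\zeta V_{n}\rightarrow 1$ almost surely, so $P(\zeta
V_{n}<-1)\rightarrow 0$. Hence
\begin{equation*}
P(\check{\theta}_{i}=0)=P(\zeta V_{n}\leq 1)+o(1)=P\left( \zeta
Z+e_{n}(1-S_{m_{n}})\leq r_{n}\right) +o(1).
\end{equation*}
For known variance the last probability is $\Phi (r_{n})$, as claimed. For
unknown variance, $e_{n}(1-S_{m_{n}})=d_{n}U_{n}$, where
\begin{equation*}
U_{n}=(m_{n}/2)^{1/2}(1-S_{m_{n}}^{2})\cdot \frac{2}{1+S_{m_{n}}}
\end{equation*}
is independent of $Z$. By the central limit theorem and Slutsky's lemma,
$U_{n}$ is asymptotically standard normal. Since $\Phi $ is continuous,
$\Delta _{n}=\sup_{x}|P(U_{n}\leq x)-\Phi (x)|\rightarrow 0$ (P\'{o}lya's
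theorem). Conditioning on $Z$ shows that, whatever the values of $d_{n}>0$ and
$r_{n}$,
\begin{equation*}
\left\vert P(\zeta Z+d_{n}U_{n}\leq r_{n})-P(\zeta Z+d_{n}Z_{1}\leq
r_{n})\right\vert \leq \Delta _{n}.
\end{equation*}
As $\zeta Z+d_{n}Z_{1}$ is $N(0,1+d_{n}^{2})$-distributed, (\ref{boundary})
follows. Cases 1--3 are obtained by taking the limit of $w_{n}$; the two
expressions in case 2 both equal $P(Z-dZ_{1}\leq r)$. $\blacksquare $

\subsection{Proofs for Section \protect\ref{rates}}

\textbf{Proof of Theorem \ref{rate}: }Note that $a_{n}=n^{1/2}/(\xi _{n}\max
(1,e_{n}))$. By (\ref{rep}) and $|\psi |\leq 1$,
\begin{equation*}
a_{n}|\check{\theta}_{i}-\theta _{i}|/\sigma =|W_{n}|/\max (1,e_{n})\leq
|Z|+S_{m_{n}}.
\end{equation*}
Both summands have second moment $1$, so the sum has mean at most $2$, and
Markov's inequality gives (\ref{upper}).

If $0<\theta _{i}\leq \sigma /a_{n}$, then $\nu _{n}\leq \max (1,e_{n})\leq
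1+e_{n}$. On the event $\{Z\leq -1,\,S_{m_{n}}\geq 1\}$ we therefore have
$Z+\nu _{n}\leq T_{n}$, and hence $\check{\theta}_{i}\leq 0$. This proves
(\ref{lower}) with $\kappa =\Phi (-1)\inf_{m\in \mathbb{N}}P(S_{m}\geq 1)$. The
infimum is positive, because each term is positive and the terms tend to $1/2$
by the central limit theorem.

Part (b) and the sufficiency in (a) follow from (\ref{upper}). If $a_{n}\leq
C<\infty $ along a subsequence, then (\ref{lower}) contradicts consistency at
the fixed value $\theta _{i}=\sigma /C$. This completes (a). For (c), take the
$M$ that belongs to $\varepsilon =\kappa $. Whenever $b_{n}>Ma_{n}$,
inequality (\ref{lower}) with $\theta _{i}=\sigma /a_{n}$ shows that the
supremum in (c) is at least $\kappa $. So this happens for only finitely many
$n$. $\blacksquare $

\subsection{Proofs for Section \protect\ref{FS}}

\textbf{Proof of Proposition \ref{finite}: }For $v\geq 0$, the inequality
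$g_{t}(y)\leq v$ holds for all $y\leq t$, and solving it for $y>t$ shows that
it is equivalent to $y\leq q_{t}(v)$. This gives (\ref{cdf}) for $v\geq 0$.
Since $g_{t}$ is odd, it also gives $P(g_{t}(Z+\nu )<v)=\Phi (-q_{t}(|v|)-\nu
)$ for $v<0$. The right-hand side is continuous in $v$, so the strict
inequality may be replaced by a weak one. The cdf is thus continuous and
piecewise smooth on either side of $v=0$. Its jump at $v=0$ and its derivative
elsewhere yield (\ref{density}). $\blacksquare $

\subsection{Proofs for Section \protect\ref{LS}}

\textbf{Proof of Theorem \ref{close}: }Let $0<s<t$ and $h=t-s$. We first show
that
\begin{equation}
\Vert G_{\nu ,t}-G_{\nu ,s}\Vert _{TV}\leq 4\phi (0)h.  \label{lipschitz}
\end{equation}
The left-hand side is the mass of the positive part of $G_{\nu ,t}-G_{\nu ,s}$.
By (\ref{density}), the atom contributes at most $2\phi (0)h$. The table in
Section \ref{FS} shows that $0\leq q_{t}-q_{s}\leq h$ and $0\leq q_{t}^{\prime
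}\leq q_{s}^{\prime }$ for all three rules. For $v>0$ the difference of the
densities is therefore at most
\begin{equation*}
\left[ \phi (q_{t}(v)-\nu )-\phi (q_{s}(v)-\nu )\right] q_{t}^{\prime }(v)\leq
\int_{0}^{h}\left( \phi ^{\prime }(q_{t}(v)-\nu -z)\right) _{+}q_{t}^{\prime
}(v)\,dz.
\end{equation*}
The last expression is nonnegative. By Fubini's theorem and the substitution
$y=q_{t}(v)$, its integral over $v>0$ is at most $h\int_{\R}(\phi ^{\prime
})_{+}=\phi (0)h$. The region $v<0$ gives the same bound, with $-\nu $ in
place of $\nu $. This proves (\ref{lipschitz}).

Total variation distance is unaffected by scaling. By (\ref{mixture}) and
(\ref{lipschitz}), the distance in the theorem is thus at most
\begin{equation*}
E\Vert G_{\nu _{n},e_{n}S_{n-k}}-G_{\nu _{n},e_{n}}\Vert _{TV}\leq 4\phi
(0)e_{n}E|S_{n-k}-1|\leq 4\phi (0)e_{n}\left( \frac{2}{n-k}\right) ^{1/2}.
\end{equation*}
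The last step uses $|S_{m}-1|\leq |S_{m}^{2}-1|$ and $E(S_{m}^{2}-1)^{2}=2/m$.
Finally, $2^{1/2}\phi (0)=\pi ^{-1/2}$. $\blacksquare $

\bigskip

\textbf{Proof of Theorem \ref{main}: }The variables in question are $W_{n}$ in
(a), and $W_{n}/e_{n}$ in (b) and (c). In (a) and (b), $\psi $ is almost surely
continuous at $V$, because either $\psi $ is continuous on all of $\Rbar$ or
$P(|V|=1)=0$. Hence (\ref{rep}) and Lemma \ref{ratio} give, almost surely,
\begin{align*}
W_{n}& =Z-e_{n}S_{m_{n}}\psi (V_{n})\rightarrow Z-eS_{m}\psi (V)&&\text{under
(A),} \\
W_{n}/e_{n}& =Z/e_{n}-S_{m_{n}}\psi (V_{n})\rightarrow -S_{m}\psi (V)&&\text{
under (B).}
\end{align*}
In (c) we have $\psi (V_{n})=V_{n}\one(\check{\theta}_{i}=0)$ and
$S_{m_{n}}V_{n}\rightarrow \zeta $ almost surely. Therefore $W_{n}/e_{n}+\zeta
\one(\check{\theta}_{i}=0)\rightarrow 0$ almost surely, and the claim follows
from (\ref{boundary}). $\blacksquare $

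\bigskip

\textbf{Proof of Corollary \ref{conservative}: }For finite $\nu $ the limit
variable equals $g_{eS_{m}}(Z+\nu )-\nu $; now condition on $S_{m}$. For
infinite $\nu $ it equals $Z-eS_{m}\psi (\nu )$, where $\psi (\nu )=\sign(\nu )$
in case (S) and $\psi (\nu )=0$ otherwise. $\blacksquare $

\bigskip

\textbf{Proof of Corollary \ref{consistent}: }The limit variable $L=-S_{m}\psi
(\zeta /S_{m})$ equals $-\zeta $ on $\{S_{m}\geq |\zeta |\}$. On the complement
it equals $0$, $-\sign(\zeta )S_{m}$, and $-S_{m}^{2}/\zeta $ in cases (H),
(S), and (AS), respectively. This gives all assertions except the two cdfs.
For these, the case $\zeta =0$ is trivial, and for $0<|\zeta |<\infty $ we have
$L=-\min (S_{m}^{2},\zeta ^{2})/\zeta $, which lies between $0$ and $-\zeta $.
If $-\zeta \leq x<0$, then $L\leq x$ is equivalent to $S_{m}^{2}\geq |x\zeta |$.
If $0\leq x<-\zeta $, it is equivalent to $S_{m}^{2}\leq |x\zeta |$.
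$\blacksquare $

\section{References}

\quad\ Amann, N. \& U. Schneider (2023): Uniform asymptotics and confidence
regions based on the adaptive Lasso with partially consistent tuning.
\emph{Econometric Theory} 39. arXiv:1810.02665.

Fan, J. \& R. Li (2001): Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{Journal of the American
Statistical Association} 96, 1348--1360.

Gannaz, I. (2007): Robust estimation and wavelet thresholding in partially
linear models. \emph{Statistics and Computing} 17, 293--310.

Jennett, W.~J. \& B.~L. Welch (1939): The control of proportion defective as
judged by a single quality characteristic varying on a continuous scale.
\emph{Supplement to the Journal of the Royal Statistical Society} 6, 80--88.

Johnson, N.~L. \& B.~L. Welch (1940): Applications of the non-central
$t$-distribution. \emph{Biometrika} 31, 362--389.

Knight, K. \& W. Fu (2000): Asymptotics for lasso-type estimators.
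\emph{Annals of Statistics} 28, 1356--1378.

P\"{o}tscher, B.~M. \& H. Leeb (2009): On the distribution of penalized
maximum likelihood estimators: the LASSO, SCAD, and thresholding.
\emph{Journal of Multivariate Analysis} 100, 2065--2082.

P\"{o}tscher, B.~M. \& U. Schneider (2009): On the distribution of the
adaptive LASSO estimator. \emph{Journal of Statistical Planning and Inference}
139, 2775--2790.

P\"{o}tscher, B.~M. \& U. Schneider (2011): Distributional results for
thresholding estimators in high-dimensional Gaussian regression models.
\emph{Electronic Journal of Statistics} 5, 1876--1934. arXiv:1106.6002.
[Results are numbered as in the version of November 2011.]

Reichold, K. \& U. Schneider (2025): Beyond the oracle property: adaptive
LASSO in cointegrating regressions with local-to-unity regressors.
arXiv:2510.07204.

Schneider, U. (2016): Confidence sets based on thresholding estimators in
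high-dimensional Gaussian regression models. \emph{Econometric Reviews} 35.
arXiv:1308.3201.

She, Y. \& A.~B. Owen (2011): Outlier detection using nonconvex penalized
regression. \emph{Journal of the American Statistical Association} 106,
626--639. arXiv:1006.2592.

Tibshirani, R. (1996): Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society Series B} 58, 267--288.

Zhang, C.-H. (2010): Nearly unbiased variable selection under minimax concave
penalty. \emph{Annals of Statistics} 38, 894--942.

Zou, H. (2006): The adaptive lasso and its oracle properties. \emph{Journal of
the American Statistical Association} 101, 1418--1429.

\end{document}
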